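\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,enumitem}
\usepackage[margin=1.1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bbox}{\hfill $\Box$\medskip}
\newcommand{\proof}{\noindent {\it Proof:} }
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{\bf\Large Two-sided moment and tail estimates for Hoeffding's statistic under the Ewens distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $Y=\sum_i a_{i,\pi(i)}$, where $\pi$ is a permutation of $n\ge 6$ points having the Ewens distribution with parameter $\theta>0$. We determine the $L^p$ norm of $(Y-\E Y)_+$ for every $p\ge2$, up to absolute constant factors, for every real matrix when $\theta\le n$ and for every symmetric real matrix when $\theta>n$. The answer is the value of a convex program over doubly stochastic matrices. Under the same assumptions we deduce upper and lower tail bounds that match up to absolute constants in the deviation and in the exponent. For the distance from the median they hold at every probability level $e^{-u}$, $u\ge2$. For $P(Y-\E Y\ge t)$ they hold once $t$ exceeds a constant multiple of $\max|a_{i,j}|$, and the exponent is a minimal relative entropy. The two-sided estimates appear to be new even for uniform permutations. The symmetry assumption cannot be dropped when $\theta/n$ is large.
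\end{abstract}

\section{Introduction}\label{intro}

Stein's method, which goes back to \cite{Stein72}, has supplied much of what is known about Hoeffding's statistic
\begin{equation}\label{Ydef}
Y=\sum_{i=1}^n a_{i,\pi(i)},
\end{equation}
where $A=(a_{i,j})$ is a real matrix and $\pi$ is a random permutation of $[n]=\{1,\dots,n\}$. For uniform $\pi$, asymptotic normality is due to \cite{Hoe51} and the Berry--Esseen bound to \cite{Bol84}. The tail probabilities of $Y$ are the significance levels of permutation tests, and they have been studied at length. Chatterjee \cite{Cha07} bounded them by exchangeable pairs, and Goldstein and I\c{s}lak \cite{GI14} by zero bias couplings. Further inequalities of Bernstein type are in \cite{BDR15,Alb19}, and one of Bennett type is in \cite{Pol23}.

Wiroonsri \cite{Wir17,Wir22} treated the case where $\pi$ has the Ewens distribution and $A$ is symmetric, using approximate zero bias couplings. The tail bounds in \cite{Wir22} contain an offset. For fixed $\theta$ it is bounded there by a multiple of $n\max|a_{i,j}|$ in general, and by a multiple of $\max|a_{i,j}|$ under a negative correlation hypothesis. That paper uses simulation to see how far its bounds are from the true tails, and it raises the question of how sensitive the tails are to the law of $\pi$. Both questions call for lower bounds as well as upper bounds.

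The inequalities above depend on $A$ through a few parameters, such as the variance and the largest entry, and these do not determine the tails. For sums of independent variables there is a full answer. Lata{\l}a \cite{Lat97} found all moments up to absolute constants, and Hitczenko and Montgomery-Smith \cite{HMS01} found the tails. For permutations, two-sided results are known in particular regimes. These include moderate deviations \cite{CFS13,LZ21}, large deviations for matrices sampled from a fixed continuous kernel \cite{Muk16}, and averages of the largest terms $|a_{i,\pi(i)}|$ \cite{KS85}. See also \cite{Jun06} for the worst-case growth of moments. We know of no estimate that has the right order for each matrix and each moment.

In this work we prove such an estimate, uniformly in the Ewens parameter. Throughout, $n\ge6$ and $\pi$ has the Ewens distribution $\mathcal E_\theta$ with $\theta>0$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. Put $N=\theta+n-1$ and
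\[
w_{i,j}=P(\pi(i)=j)=\begin{cases}\theta/N,& i=j,\\ 1/N,& i\ne j.\end{cases}
\]
For $p\ge2$ define
\begin{equation}\label{mdef}
m_p(A)=\max\Big\{\sum_{i,j}(q_{i,j}-w_{i,j})a_{i,j}\ :\ \sum_{i,j}w_{i,j}\Big(\frac{q_{i,j}}{w_{i,j}}\Big)^{\frac{p}{p-1}}\le n+1\Big\},
\end{equation}
where $Q=(q_{i,j})$ runs over the doubly stochastic matrices. A matrix $\tilde A$ with entries $\tilde a_{i,j}=a_{i,j}-\alpha_i-\beta_j$ is called a \emph{shift} of $A$. Passing to a shift changes neither $Y-\E Y$ nor $m_p(A)$. Our lower bounds assume that
\begin{equation}\label{cond}
\theta\le n\qquad\text{or}\qquad A\text{ is symmetric.}
\end{equation}
This covers all matrices under the uniform distribution, and the whole setting of the Ewens application in \cite{Wir22}. The main result is the following.

\begin{theorem}\label{main}
Let $n\ge6$, $\theta>0$ and $p\ge2$, and let $A$ be a real $n\times n$ matrix.
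\begin{enumerate}[label=(\alph*)]
\item If \eqref{cond} holds, then
\begin{equation}\label{mainbound}
c\,m_p(A)\le\big\|(Y-\E Y)_+\big\|_p\le C\,m_p(A).
\end{equation}
The upper bound holds without \eqref{cond}.
\item Let $\varphi_p(x)=(1+x)_+^p-1-px$ and, with $\tilde A$ running over the shifts of $A$,
\[
\ell_p(A)=\inf\Big\{t>0:\ \inf_{\tilde A}\sum_{i,j}w_{i,j}\,\varphi_p(\tilde a_{i,j}/t)\le p\Big\}.
\]
Then $\ell_p(A)/2\le m_p(A)\le2\ell_p(A)$.
\item Let $s^2(A)=\min_{\tilde A}\sum_{i,j}w_{i,j}\tilde a_{i,j}^2$. Then $\Var(Y)\le Cs^2(A)$, and $\Var(Y)\asymp s^2(A)$ if \eqref{cond} holds.
\end{enumerate}
\end{theorem}

Applying part (a) to $A$ and $-A$ gives, under \eqref{cond},
\begin{equation}\label{mstar}
\|Y-\E Y\|_p\asymp m_p^*(A):=\max\{m_p(A),m_p(-A)\}.
\end{equation}

\begin{remark}
\begin{enumerate}
\item The constants depend on none of $n,\theta,p,A$, and nothing is assumed about the size of the entries. Part (b) puts the answer in a form parallel to Lata{\l}a's. The dependence among the summands enters only through the minimization over shifts.
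\item For $\theta=1$, the entropy inequality behind the upper bound (Lemma \ref{entropy}) is due to Carlen, Lieb and Loss \cite{CLL06}, and its best constant to Bristiel and Caputo \cite{BC24}. In that case the van der Waerden inequality \cite{Ego81,Fal81} gives a corresponding lower bound on the moment generating function. Such estimates do not by themselves bound moments or tails from below; see Section \ref{ex3}.
\item The main step here is a construction. For each $Q$ allowed in \eqref{mdef}, symmetric if $\theta>n$, we build a random permutation whose marginals are exactly $w_{i,j}+c(q_{i,j}-w_{i,j})$ and whose density with respect to $\mathcal E_\theta$ has bounded $L^{p/(p-1)}$ norm. The large entries of $Q$ are planted. The rest is supplied by biasing many independent copies of the exchangeable pair used in \cite{GI14,Wir22}. That pair preserves the cycle type, so the number of fixed points is adjusted separately.
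\end{enumerate}
\end{remark}

Section \ref{app} derives the tail estimates and describes the effect of $\theta$. Section \ref{examples} contains examples, some of which show why our restrictions are needed. Theorem \ref{main} is proved in Section \ref{proofs}.

\section{Tails of Hoeffding's statistic under the Ewens measure}\label{app}

The distribution $\mathcal E_\theta$, which originates in \cite{Ewe72}, gives a permutation with $k$ cycles a probability proportional to $\theta^k$. We recall two standard properties; see \cite{ABT03,Fer13}.

A pair $z=(i,j)$ is called a \emph{cell}, and is also viewed as an arc from $i$ to $j$. We identify $\pi$ with the set of cells $(i,\pi(i))$, and write $w(S)=\sum_{z\in S}w_z$. If $S$ consists of $k$ cells in distinct rows and distinct columns, and its arcs form $l$ closed cycles, then
\begin{equation}\label{partial}
P(S\subset\pi)=\frac{\theta^l}{N(N-1)\cdots(N-k+1)}.
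\end{equation}

Next fix $j$, let $U=\pi^{-1}(j)$, and let $\pi^\circ$ be obtained by deleting $j$ from its cycle. By the Chinese restaurant construction, $\pi^\circ$ has the distribution $\mathcal E_\theta$ on $[n]\setminus\{j\}$ and is independent of $U$. Moreover $P(U=i)=w_{i,j}$ and $P(\pi^\circ(i)=k)\le2w_{i,k}$. With $Y^\circ=\sum_{i\ne j}a_{i,\pi^\circ(i)}$,
\begin{equation}\label{deletion}
Y=Y^\circ+\xi_U,\qquad \xi_j=a_{j,j},\qquad \xi_i=a_{i,j}+a_{j,\pi^\circ(i)}-a_{i,\pi^\circ(i)}\quad(i\ne j).
\end{equation}

Let $W=(w_{i,j})$, and let $\ip{\cdot}{\cdot}$ be the entrywise inner product. Put $M=\min_{\tilde A}\max_{i,j}|\tilde a_{i,j}|$, the minimum being over shifts, and
\[
I(t)=\min\Big\{\sum_{i,j}q_{i,j}\log\frac{q_{i,j}}{w_{i,j}}\ :\ Q\text{ doubly stochastic},\ \ip{Q-W}{A}\ge t\Big\},
\]
with $\min\emptyset=\infty$. Our first consequence identifies the upper tail.

\begin{theorem}\label{tail}
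For all $\theta$, $A$ and $t>0$,
\[
P(Y-\E Y\ge t)\le e^{-cI(t)}.
\]
If \eqref{cond} holds and $t\ge CM$, then
\[
P(Y-\E Y\ge ct)\ge e^{-C(I(t)+1)}.
\]
Under \eqref{cond}, the last bound holds for every $t>0$ if $I(t)+1$ is replaced by $I(t)+L$, where $L=\log(N/\min\{\theta,1\})$.
\end{theorem}

Very large entries that are rarely met affect the moments but not the quantiles. To allow for them, set
\[
t_u(A)=\inf\big\{m_u^*(B):\ w\{z:b_z\ne a_z\}\le e^{-u}\big\},\qquad u\ge2.
\]
The next result has no condition on the size of the entries. The idea of truncating according to the probability level is from \cite{HMS01}.

\begin{theorem}\label{quantile}
Assume \eqref{cond}, and let $y$ be a median of $Y$. For every $u\ge2$,
\[
P\big(|Y-y|>C\,t_u(A)\big)\le2e^{-u}\qquad\text{and}\qquad P\big(|Y-y|\ge c\,t_u(A)\big)\ge e^{-Cu}.
\]
\end{theorem}

Our third consequence concerns sensitivity to $\theta$. It says that, up to constants, a parameter $\theta\le n$ affects the moments only through the diagonal. For $x\ge0$ and $1<r\le2$ let
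\[
h_r(x)=\frac{x^r-1-r(x-1)}{r-1},\qquad h_1(x)=x\log x-x+1,
\]
and set these functions equal to $+\infty$ for $x<0$. Whenever $p$ is given, $r$ denotes $p/(p-1)$.

By least squares, $A$ has a shift whose off-diagonal entries sum to zero in every row and column. Write this shift as $A'+\mathrm{diag}(d_1,\dots,d_n)$, where $A'$ has zero diagonal.

\begin{theorem}\label{sens}
Let $0<\theta\le n$ and $p\ge2$, and let $\omega$ be a uniform permutation of $[n]$. Then
\[
\big\|(Y-\E Y)_+\big\|_p\asymp\Big\|\Big(\sum_i a'_{i,\omega(i)}\Big)_+\Big\|_p+b_p,
\]
where, with $w=\theta/N$,
\[
b_p=\max\Big\{\sum_i d_i\delta_i:\ -w\le\delta_i\le1-w,\ \ \sum_i w\,h_r(1+\delta_i/w)\le p-1\Big\}.
\]
\end{theorem}

We prepare for the proofs with some notation and two lemmas. Since
\[
h_r(x)=x\,\frac{x^{r-1}-1}{r-1}-(x-1)\qquad\text{and}\qquad h_r''(x)=rx^{r-1}h_1''(x),
\]
we have, for $1\le r\le 2$ and $K\ge1$,
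\begin{equation}\label{hprop}
h_1(x)\le h_r(x)\le h_2(x)=(x-1)^2\quad(x\ge0),\qquad h_r(x)\le2K^{r-1}h_1(x)\quad(0\le x\le K).
\end{equation}
Let $\cZ$ be the space of matrices with zero row and column sums. For any matrix $\Delta$ put
\[
\Psi_r(\Delta)=\sum_zw_zh_r(1+\Delta_z/w_z),\qquad \chi(\Delta)=\sum_z\Delta_z^2/w_z.
\]
The function $\Psi_r$ is convex and vanishes at $0$. Call $\Delta$ \emph{feasible} if $\Delta\in\cZ$ and $\Psi_r(\Delta)\le p-1$. Then $m_p(A)$ is the maximum of $\ip{\Delta}{A}$ over feasible $\Delta$. We also use the concave function
\[
\tau(u)=\max\{\ip{\Delta}{A}:\ \Delta\in\cZ,\ \Psi_1(\Delta)\le u\}.
\]
If $A$ is symmetric, then by convexity both maxima are attained at symmetric matrices. Inequalities between matrices, and absolute values, are understood entrywise.

\begin{lemma}\label{sum}
Let $K\ge1$ and $\Delta=\Delta'+\Delta''\in\cZ$, where $\Psi_r(\Delta')\le Kp$, $|\Delta''|\le KW$ and $\chi(\Delta'')\le Kp$. Then $\Delta/(4K)$ is feasible.
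\end{lemma}
\proof
By convexity and \eqref{hprop},
\[
\Psi_r\big(\Delta/(4K)\big)\le\Psi_r(\Delta')/(4K)+\chi(\Delta''/K)/4\le p/2\le p-1.
\]
\bbox

\begin{lemma}\label{taulemma}
Assume \eqref{cond}. For $p\ge2$ we have $m_p(A)\le\tau(p)\le C(m_p(A)+M)$. The term $M$ may be omitted when $p\ge L$.
\end{lemma}
\proof
The first inequality follows from $h_1\le h_r$. Let $\Delta=Q-W$ attain $\tau(p)$, with $\Delta$ symmetric if $\theta>n$. Let $R$ agree with $\Delta$ on the cells where $q_z>e^pw_z$ and vanish elsewhere. If $p\ge L$, then $R=0$. As $h_1(x)\ge(p-1)x$ for $x>e^p$, the nonnegative matrix $R$ has total mass at most $2$. By \eqref{hprop}, $\Psi_r(\Delta-R)\le2e^2p$.

There is a matrix $R'$ with the same row and column sums as $R$ such that $|R'|\le CW$ and $\sum_z|R'_z|\le3\sum_zR_z$. If $\theta>n$, take the diagonal matrix of row sums of $R$, noting that $w_{i,i}>1/2$. If $\theta\le n$, replace each matrix unit $E_{i,j}$ in $R$ by the average of $E_{i,l}+E_{k,j}-E_{k,l}$ over distinct $k,l\notin\{i,j\}$.

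In both cases $\chi(R')\le C$, so Lemma \ref{sum} gives $\ip{\Delta-R+R'}{A}\le Cm_p(A)$. Finally $R-R'\in\cZ$, so $\ip{R-R'}{A}\le4M\sum_zR_z$.
\bbox

\noindent{\bf Proof of Theorem \ref{tail}}:
Suppose that $G=\{Y-\E Y\ge t\}$ has positive probability. The matrix with entries $P(\pi(i)=j\mid G)$ is allowed in the definition of $I(t)$. Lemma \ref{entropy} below, applied to the density $1_G/P(G)$, gives $I(t)\le C\log(1/P(G))$. This is the upper bound.

For the lower bounds assume $I(t)<\infty$. Take $p=I(t)+2$ in the first case and $p=I(t)+L+2$ in the second. Then $\tau(p)\ge t$. In both cases Lemma \ref{taulemma} gives $\tau(p)\le Cm_p(A)$, provided that the constant in the condition $t\ge CM$ is large enough. For $Z=(Y-\E Y)_+$, Theorem \ref{main} now yields $\|Z\|_p\ge ct$ and
\[
\|Z\|_{2p}\le C\tau(2p)\le2C\tau(p)\le C'\|Z\|_p.
\]
The Paley--Zygmund inequality for $Z^p$ gives
\begin{equation}\label{PZ}
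P\big(Z\ge\|Z\|_p/2\big)\ge\tfrac12\big(\|Z\|_p/\|Z\|_{2p}\big)^{2p},
\end{equation}
and the right side is at least $e^{-Cp}$.
\bbox

\noindent{\bf Proof of Theorem \ref{quantile}}:
Write $Y_B$ for the statistic \eqref{Ydef} built from $B$. Let $B$ be allowed in the definition of $t_u(A)$. Then $P(Y\ne Y_B)\le e^{-u}$, so the upper bound in \eqref{mainbound} and Markov's inequality give
\[
P\big(|Y-\E Y_B|>Cm_u^*(B)\big)\le2e^{-u}<1/2.
\]
Hence $|y-\E Y_B|\le Cm_u^*(B)$, and the first claim follows.

For the second claim we allow only symmetric shifts when $\theta>n$. This does not affect the quantity $s^2$ of a symmetric matrix. Let $\lambda\ge0$ be the least number such that $w\{|\tilde a_z|>\lambda\}\le1/40$ for some shift, and replace $A$ by that shift. By minimality, every shift satisfies $w\{|\tilde a_z|\ge\lambda\}>1/40$.

Let $K\ge3$ be a constant to be chosen, and let $\lambda'\ge7\lambda$ be the least number with $w\{|a_z|>\lambda'\}\le e^{-Ku}$. Put $b_z=a_z1\{|a_z|\le\lambda'\}$ and $\mu=m_u^*(B)$. Then $\mu\ge t_u(A)$, and we may assume $\mu>0$. In every shift of $B$, the cells with entries of size at least $\lambda$ have total weight at least $1/80$. By Theorem \ref{main}(c) and \eqref{mstar}, $\mu\ge7c_0\lambda$ for an absolute constant $c_0>0$ that does not depend on $K$.

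\emph{Case 1: $\mu\ge c_0\lambda'$.} Lemma \ref{taulemma} gives $m_{2u}^*(B)\le C(\mu+\lambda')\le C\mu$. Let $Y'$ and $Y_B'$ be built from an independent copy of $\pi$. By \eqref{mstar} and \eqref{PZ} with $Z=|Y_B-Y_B'|$, we have $P(Z\ge c\mu)\ge e^{-C_1u}$, where $C_1\ge2$ does not depend on $K$. Fix $K=C_1+1$. Then
\[
2P(|Y-y|\ge c\mu/2)\ge P(|Y-Y'|\ge c\mu)\ge e^{-C_1u}-2e^{-Ku}\ge e^{-C_1u}/2.
\]

\emph{Case 2: $\mu<c_0\lambda'$.} Now $\lambda'>7\lambda$, so $S=\{|a_z|\ge\lambda'\}$ satisfies $e^{-Ku}<w(S)\le1/40$. Independently of $\pi$, choose $(i,j)\in S$ with probability $w_{i,j}/w(S)$. Delete $j$ from $\pi$ and reinsert it directly after $i$, or as a fixed point if $i=j$. Given the cell, the resulting permutation $\pi^*$ has the law of $\pi$ conditioned on $\pi(i)=j$. Its density with respect to $\mathcal E_\theta$ is therefore $|S\cap\pi|/w(S)$. By Theorem \ref{main}(c), this density has second moment at most $C/w(S)$.

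By \eqref{deletion}, $Y(\pi^*)-Y(\pi)=\xi_i-\xi_U$, which consists of $a_{i,j}$ and at most five other signed entries. Call a cell bad if $|a_z|>\lambda$. Outside an event of probability $(1+2+2)/40$, the permutations $\pi$ and $\pi^\circ$ contain no bad cell, and the cell $(j,\pi^\circ(i))$ is not bad if $i\ne j$ and $\pi^\circ(i)\ne i$.

It remains to consider the event that $i\neq j$ and $\pi^\circ(i)=i$. If $\theta\le n$, it has probability at most $\theta/(N-1)\le3/5$, and we discard it. If $\theta>n$, it is harmless, because on it $\xi_i=2a_{i,j}-a_{i,i}$. Thus
\[
|Y(\pi^*)-Y(\pi)|\ge\lambda'-5\lambda\ge2\lambda'/7
\]
with probability at least $1/4$. For $G=\{|Y-y|\ge\lambda'/7\}$, the Cauchy--Schwarz inequality gives
\[
1/4\le P(\pi\in G)+P(\pi^*\in G)\le P(G)+\big(CP(G)/w(S)\big)^{1/2}.
\]
So $P(G)\ge ce^{-Ku}$. Since $t_u(A)<c_0\lambda'$, the proof is complete.
\bbox

For $\delta\in\mathbb R^n$, let $\Lambda(\delta)\in\cZ$ be the symmetric matrix with diagonal $\delta$ and off-diagonal entries
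\[
\Lambda(\delta)_{i,j}=-\frac{\delta_i+\delta_j}{n-2}+\frac{\sum_k\delta_k}{(n-1)(n-2)}.
\]
Its off-diagonal part $\Lambda'(\delta)$ satisfies
\begin{equation}\label{Lambda}
\max_z|\Lambda'(\delta)_z|\le\frac Cn\max_i|\delta_i|,\qquad \chi(\Lambda'(\delta))\le\frac{CN}n\sum_i\delta_i^2.
\end{equation}

\noindent{\bf Proof of Theorem \ref{sens}}:
Let $\delta$ be allowed in the definition of $b_p$. Then $|\delta_i|\le1$, and \eqref{hprop} with $r=2$ and $K=1/w$ gives $\sum_i\delta_i^2\le2p$. By \eqref{Lambda} and Lemma \ref{sum}, $c\Lambda(\delta)$ is feasible. Also $\ip{\Lambda(\delta)}{A}=\sum_id_i\delta_i$, because $A'\in\cZ$.

Conversely, if $\Delta$ is feasible, its diagonal $\delta$ is allowed in $b_p$. By Lemma \ref{sum} again, $c(\Delta-\Lambda(\delta))$ is feasible, and it has zero diagonal. Hence $m_p(A)\asymp b_p+m_p'$, where $m_p'$ is the maximum of $\ip{\Delta}{A'}$ over feasible $\Delta$ with zero diagonal.

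The number $m_p'$ depends on $\theta$ only through $N\in(n-1,2n)$. By rescaling $\Delta$ and using convexity, it changes by a bounded factor when $\theta$ is replaced by $1$. For $\theta=1$, the previous paragraphs applied to $A'$ give $m_p'\asymp m_p(A')$. Theorem \ref{main} finishes the proof.
\bbox

\section{Examples}\label{examples}

\subsection{Bounds in terms of the variance}
Let $\tilde A$ be the shift attaining $s^2=s^2(A)>0$, and let $\tilde M=\max_z|\tilde a_z|$. Young's inequality gives
\[
\lambda\ip{\Delta}{\tilde A}\le\Psi_1(\Delta)+\sum_zw_z(e^{\lambda\tilde a_z}-1-\lambda\tilde a_z),
\]
and optimizing over $\lambda>0$ yields $I(t)\ge(s/\tilde M)^2h_1(1+\tilde Mt/s^2)$. Under \eqref{cond} we have $s^2\asymp\Var(Y)$. So Theorem \ref{tail} contains a bound of Bennett type, with no offset and no correlation hypothesis.

The choice $\Delta_z=tw_z\tilde a_z/s^2$ shows that $I(t)\le t^2/s^2$ for $t\le s^2/\tilde M$. Thus, under \eqref{cond}, the Gaussian order of decay is correct for $CM+s\le t\le s^2/\tilde M$.

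\subsection{A two-sample statistic}
Let $\theta=1$, let $n$ be even, and let $a_{i,j}=(-1)^jb_i$ with $\sum_ib_i=0$. Suppose that $\Delta\in\cZ$ and $\Psi_1(\Delta)\le p$. The numbers $x_i=\sum_j(-1)^j\Delta_{i,j}$ satisfy $|x_i|\le1$ and, by Pinsker's inequality, $\sum_ix_i^2\le2p$. Conversely, if $|x_i|\le1$ and $\sum_ix_i^2\le p$, then $\Delta_{i,j}=(-1)^j(x_i-\bar x)/(2n)$ is feasible, where $\bar x$ is the mean of the $x_i$. Therefore
\[
\|Y_+\|_p\asymp\tau(p)\asymp\max\Big\{\sum_ib_ix_i:\ |x_i|\le1,\ \sum_ix_i^2\le p\Big\}.
\]
This is the expression that governs Rademacher sums \cite{MS90,Hit93}. When the $b_i$ are the numbers $\pm1/k$, $k\le n/2$, it has order $\log p$ for $2\le p\le n$. The tail then decays doubly exponentially, although the variance and the largest entry are of order one. Bennett's inequality gives only $e^{-ct\log t}$.

\subsection{The form of the lower tail bound}\label{ex3}
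Let $\theta=1$, and let $a_{1,1}=1$ be the only nonzero entry. Take $t=1/\log n$ and $\Delta=t\,vv^{\mathsf T}$, where $v_1=1$ and $v_i=-1/(n-1)$ for $i>1$. This shows that $I(t)\le C$, whereas $P(Y>\E Y)=1/n$. So the condition $t\ge CM$ cannot simply be deleted from Theorem \ref{tail}.

The factor $c$ in front of $t$ cannot be deleted either. Let $\theta=n$, $a_{i,i}=0$ and $a_{i,i+1}=1$, with indices modulo $n$, and let all other entries equal $-n$. Only the cyclic shift has $Y\ge1$, so $P(Y\ge1)\le n^{1-n}$. Here $t=1-\E Y$ has order $n^2$, and $M\le n$. Mixing the identity and the cyclic shift with weights $1-1/n$ and $1/n$ shows that $I(t)\le Cn$.

\subsection{Antisymmetric matrices}
Let $n$ be odd, and let $A\in\cZ$ be antisymmetric with off-diagonal entries $\pm1$. Suppose $N\le n(n-1)$. Taking $\Delta$ proportional to $A$ gives $m_2(A)^2\ge n(n-1)/N$. By \eqref{var23} below, $\Var(Y)=n^2(n-1)/(N(N-1))$. Hence
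\[
m_2(A)^2/\Var(Y)\ge(N-1)/n,
\]
which is unbounded as $\theta/n\to\infty$. So the lower bound in \eqref{mainbound} is false without \eqref{cond}.

\section{Proof of the main result}\label{proofs}

Let $X$ be the permutation matrix of $\pi$, so that $Y=\ip{A}{X}$ and $\E X=W$. A \emph{density} is a function $f(\pi)\ge0$ with $\E f=1$. For a density put $\Delta(f)=\E[fX]-W\in\cZ$ and $\Ent f=\E f\log f$. Then
\begin{equation}\label{basic}
\ip{\Delta(f)}{A}=\E[f\,(Y-\E Y)],\qquad \Ent f\le\frac{\log\E f^r}{r-1}\le\log\E f^2\quad(1<r\le2),
\end{equation}
where the two inequalities follow from Jensen's inequality. We also use the variational bound $\E[fZ]\le\Ent f+\log\E e^Z$.

Divide the cells into four \emph{classes}: those above the diagonal, those below it, the cell $(1,1)$, and the other diagonal cells. Suppose that a set $S$ lies in one class and is contained in some permutation. Then it has $k\le n-1\le N$ elements, and its only cycles are loops. Since $N(N-1)\cdots(N-k+1)\ge(N/e)^k$, formula \eqref{partial} gives
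\begin{equation}\label{product}
P(S\subset\pi)\le\prod_{z\in S}3w_z\qquad\text{whenever $S$ lies in one class.}
\end{equation}

The first two lemmas serve for the upper bound.

\begin{lemma}\label{mgf}
If $|a_z|\le1$ for all $z$, then $\log\E e^{Y-\E Y}\le C\sum_zw_za_z^2$.
\end{lemma}
\proof
Let $g(s)=\E e^{sY}$ for $0\le s\le1$. Then
\[
g'(s)-g(s)\E Y=\sum_j\Cov\big(a_{\pi^{-1}(j),j},e^{sY}\big).
\]
Fix $j$ and use \eqref{deletion}, where $|\xi_i|\le3$. Conditioning on $\pi^\circ$ and applying the Cauchy--Schwarz inequality in $U$ bounds the $j$th covariance by
\[
Cs\,\E\Big[e^{sY^\circ}\sum_iw_{i,j}(a_{i,j}^2+\xi_i^2)\Big]
\le Cs\,\E\Big[e^{sY^\circ}\Big(\sum_iw_{i,j}(a_{i,j}^2+a_{j,i}^2)+\frac1N\sum_{i\ne j}a_{i,\pi^\circ(i)}^2\Big)\Big].
\]
We have $\E e^{sY^\circ}\le e^3g(s)$. Applying \eqref{deletion} to $\pi^\circ$, with $k$ deleted, shows that conditioning on $\pi^\circ(i)=k$ multiplies $\E e^{sY^\circ}$ by at most $e^6$. Thus $\E[e^{sY^\circ};\pi^\circ(i)=k]\le Cw_{i,k}g(s)$. Summing over $j$ and using $n\le2N$, we obtain $(\log g)'(s)-\E Y\le Cs\sum_zw_za_z^2$. Now integrate over $s$.
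\bbox

\begin{lemma}\label{entropy}
Every density $f$ satisfies $\Psi_1(\Delta(f))\le C\,\Ent f$.
\end{lemma}
\proof
Let $Q=\E[fX]$ and $x_z=q_z/w_z$. Use the variational bound and Lemma \ref{mgf} with $a_z=\eta\min\{x_z-1,1\}$, for a small absolute constant $\eta>0$. This gives $\sum_zw_z(x_z-1)\min\{x_z-1,1\}\le C\,\Ent f$, and so
\[
\sum_{x_z\le2}w_z(x_z-1)^2+\sum_{x_z>2}q_z\le C\,\Ent f.
\]
Let $\cK$ be the set of cells with $x_z>2$ in one class. By \eqref{product},
\[
\E\prod_{z\in\cK}x_z^{X_z}\le\E\prod_{z\in\cK}(1+x_zX_z)\le\exp\Big(3\sum_{z\in\cK}q_z\Big).
\]
The variational bound then gives $\sum_{\cK}q_z\log x_z\le\Ent f+3\sum_{\cK}q_z\le C\,\Ent f$. Sum over the four classes, and use $h_1(x)\le(x-1)^2$ for $x\le2$ and $h_1(x)\le x\log x$ for $x>2$.
\bbox

The next two lemmas construct densities with prescribed marginals. The first handles bounded relative changes of $W$.

\begin{lemma}\label{bounded}
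There is an absolute constant $\varepsilon_0>0$ with the following property. Let $\Delta\in\cZ$ satisfy $|\Delta|\le W$, and let it be symmetric if $\theta>n$. Then some density $f$ has $\Delta(f)=\varepsilon_0\Delta$ and $\E f^2\le e^{C\chi(\Delta)}$.
\end{lemma}
\proof
\emph{Step 1: decomposition.} Write $\cZ=V_0\oplus V_1\oplus V_2\oplus V_3$. Here $V_0$ consists of the matrices $\Lambda(\delta)$ with $\delta$ constant, and $V_1$ of those with $\sum_i\delta_i=0$. The spaces $V_2$ and $V_3$ consist of the symmetric and the antisymmetric members of $\cZ$ with zero diagonal. Under simultaneous permutation of rows and columns, these are the inequivalent irreducible representations indexed by $(n)$, $(n-1,1)$, $(n-2,2)$ and $(n-2,1,1)$.

Let $\Delta=\sum_{k=0}^3\Delta_k$ accordingly, and note that $\Delta_3=0$ if $\theta>n$. It suffices to find, for a small absolute constant $\varepsilon$, densities with $\Delta(f_k)=\varepsilon\Delta_k$ and $\E f_k^2\le e^{C\chi(\Delta)}$. We then take their average.

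Let $\delta$ be the diagonal of $\Delta$, let $\bar\delta$ be its mean, and put $v=\min\{\theta,n-1\}/N$. Since $\delta_i=\Delta_{i,i}=-\sum_{j\ne i}\Delta_{i,j}$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{diag}
|\delta_i|\le v,\qquad\sum_i\delta_i^2\le v\,\chi(\Delta).
\end{equation}
We have $\Delta_0+\Delta_1=\Lambda(\delta)$ and $v\le n/N$. So \eqref{Lambda} implies
\begin{equation}\label{offdiag}
\max_z|(\Delta_k)_z|\le C/N,\qquad\chi(\Delta_k)\le C\chi(\Delta)\qquad(k=2,3).
\end{equation}

\emph{Step 2: simultaneous switches.} Realize $\pi$ as $\omega\rho\omega^{-1}$, where $\rho$ has law $\mathcal E_\theta$ and $\omega$ is uniform and independent of $\rho$. For a pair $b=\{i,j\}$ of distinct points let $B_b=b\cup\rho(b)\cup\rho^{-1}(b)$. The \emph{switch} at $b$ replaces $\omega$ by $\omega\circ(i\ j)$. Let $D_b\in\cZ$ be the resulting change in $X$. It has at most eight nonzero entries, each equal to $\pm1$ and lying in $\omega(B_b)\times\omega(B_b)$. Given $\rho$, it depends only on the restriction of $\omega$ to $B_b$.

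Each set $B_b$ meets fewer than $18n$ of the others. Given $\rho$, color the pairs with $18n$ colors so that pairs of the same color have disjoint sets $B_b$. Let $\mathcal C$ be the set of pairs with an independent, uniformly chosen color. The switch at $b\in\mathcal C$ preserves the joint law of $(\rho,\omega,\mathcal C)$ and changes the sign of $D_b$. It fixes $D_{b'}$ for the other $b'\in\mathcal C$, and it fixes $X+\frac12\sum_{b'\in\mathcal C}D_{b'}$.

For a matrix $G$ with $\max_z|G_z|\le1/8$, set
\[
F=\prod_{b\in\mathcal C}\big(1-\ip{G}{D_b}\big)\ge0.
\]
Averaging over the switches in $\mathcal C$ shows that $\E F=1$ and
\begin{equation}\label{Gamma}
\E[FX]-W=\frac12\,\E\sum_{b\in\mathcal C}\ip{G}{D_b}D_b=\frac1{36n}\sum_b\E\big[\ip{G}{D_b}D_b\big]=:\Gamma G,
\end{equation}
where the last sum is over all pairs. The matrix $X'=X+\sum_{b\in\mathcal C}D_b$ has the same law as $X$. The same averaging, the Cauchy--Schwarz inequality and Lemma \ref{mgf} give
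\begin{equation}\label{F2}
\E F^2=\E\prod_{b\in\mathcal C}\big(1+\ip{G}{D_b}^2\big)\le\E\exp\Big(8\sum_zG_z^2(X_z+X'_z)\Big)\le\exp\Big(C\sum_zw_zG_z^2\Big).
\end{equation}
The density $f=\E[F\mid\pi]$ therefore has $\Delta(f)=\Gamma G$, and $\E f^2$ obeys the bound \eqref{F2}.

\emph{Step 3: inverting $\Gamma$.} The linear map $\Gamma$ is self-adjoint on $\cZ$ and commutes with the action of the symmetric group. It therefore acts on $V_k$ as a scalar $\gamma_k$. Let $G\in V_k$ with $k\ge1$, and write $\|G\|^2=\ip GG$. Then $\E[\ip GX\mid\rho]=0$. The spectral gap of random transpositions \cite{DS81} states that
\[
\Var\,g(\omega)\le\frac1{2n}\sum_{i<j}\E\big(g(\omega\circ(i\ j))-g(\omega)\big)^2
\]
for every function $g$. Applying this conditionally on $\rho$ gives $\gamma_k\|G\|^2\ge\E\ip GX^2/18$.

For $G\in V_2$ or $G\in V_3$, the vanishing of the row and column sums gives $\sum_{i\ne i',\,j\ne j'}G_{i,j}G_{i',j'}=\|G\|^2$. By \eqref{partial},
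\begin{equation}\label{var23}
\E\ip GX^2=\frac{\|G\|^2}N+\frac{\|G\|^2+(\theta-1)\sum_{i,j}G_{i,j}G_{j,i}}{N(N-1)}=\frac{N\pm(\theta-1)}{N(N-1)}\,\|G\|^2,
\end{equation}
with the plus sign for $V_2$ and the minus sign for $V_3$.

A matrix $G=\Lambda(x)\in V_1$ is a shift of $\frac n{n-2}\mathrm{diag}(x)$, and $\|G\|^2=\frac n{n-2}\sum_ix_i^2$. Hence
\[
\E\ip GX^2=\Big(\frac n{n-2}\Big)^2\Big(\frac\theta N-\frac{\theta^2}{N(N-1)}\Big)\sum_ix_i^2=\frac{n\theta}{N(N-1)}\,\|G\|^2.
\]
We conclude that $\gamma_1\ge cv$ and $\gamma_2\ge c/N$, and that $\gamma_3\ge c/N$ when $\theta\le n$.

For $k=2,3$ take $G=\varepsilon\Delta_k/\gamma_k$. By \eqref{offdiag},
\begin{equation}\label{Gbounds}
\max_z|G_z|\le C\varepsilon,\qquad\sum_zw_zG_z^2\le C\chi(\Delta).
\end{equation}
For $k=1$ we may take any shift of $\varepsilon\Delta_1/\gamma_1$, since shifts do not change $\ip G{D_b}$. Put $x_i=\varepsilon n(\delta_i-\bar\delta)/((n-2)\gamma_1)$. If $\theta\le n-1$, take $G=\mathrm{diag}(x)$. Otherwise take $G_{i,j}=-x_i1\{j\ne i\}$. In both cases $\sum_zw_zG_z^2=v\sum_ix_i^2$, so \eqref{Gbounds} follows from \eqref{diag}. For small $\varepsilon$, Step 2 now provides $f_1$, $f_2$ and $f_3$.

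\emph{Step 4: the number of fixed points.} We use the Feller coupling \cite{ABT03}. Let $\zeta_1,\dots,\zeta_n$ be independent Bernoulli variables with means $\beta_i=\theta/(\theta+i-1)$, and let $\zeta_{n+1}=1$. The spacings between consecutive ones are distributed as the cycle lengths under $\mathcal E_\theta$. So we may take $\pi$ to be uniform among the permutations with these cycle lengths. It has $\sum_{i\le n}\zeta_i\zeta_{i+1}$ fixed points.

In the rest of this step, $i$ runs over the even numbers in $[n]$. Given the variables with odd index, the number of fixed points is $\sum_i\alpha_i\zeta_i$ plus a constant, where $\alpha_i=\zeta_{i-1}+\zeta_{i+1}$. For $|\eta|\le1/2$ put
\[
F=\prod_i\big(1+\eta\alpha_i(\zeta_i-\beta_i)\big),\qquad V=\sum_i\beta_i(1-\beta_i)\,\E\alpha_i^2.
\]
Then $F\ge0$ and $\E F=1$, and weighting by $F$ adds $\eta V$ to the expected number of fixed points. The density $f_0=\E[F\mid\pi]$ depends only on the cycle type. So $\Delta(f_0)$ is the member of $V_0$ with trace $\eta V$. Since $\alpha_i\le\alpha_i^2\le2\alpha_i$ and the $\zeta$'s are independent,
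\[
\E F^2\le\E\exp\Big(2\eta^2\sum_i\beta_i(1-\beta_i)\alpha_i\Big)\le e^{C\eta^2V}.
\]

We claim that $V\ge cnv$. If $\theta\le2$, the term $i=2$ is at least $\theta/9$. If $\theta>2$, each term with $i\le\min\{\theta,n\}$ is at least $(i-1)/(8\theta)$, so $V\ge c\min\{\theta,n^2/\theta\}$. As $nv\le C\min\{\theta,n^2/\theta\}$, the claim follows.

Take $\eta=\varepsilon n\bar\delta/V$. Then $\Delta(f_0)=\varepsilon\Delta_0$, and \eqref{diag} gives $|\eta|\le C\varepsilon$ and $\eta^2V\le C\chi(\Delta)$.
\bbox

The second construction produces the large entries of a doubly stochastic matrix, while keeping all other marginals below a multiple of $W$.

\begin{lemma}\label{plant}
Let $1<r\le2$, and let $Q$ be doubly stochastic, and symmetric if $\theta>n$. Let $H=\{z:q_z>2w_z\}$, and let $Q^H$ agree with $Q$ on $H$ and vanish elsewhere. There are a density $f$ and a number $\kappa\in[c,1]$ such that
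\[
0\le\E[fX]-\kappa Q^H\le CW,\qquad \E f^r\le\exp\big(C(r-1)\Psi_r(Q-W)\big).
\]
If $\theta>n$, then $\E[fX]$ is symmetric.
\end{lemma}
\proof
\emph{Step 1: construction.} Let $m=\lfloor n/6\rfloor$, and fix disjoint sets $J_1,J_2\subset[n]$ of size $m$. Let $\cK$ be either $H\cap(J_1\times J_2)$ or $H\cap\{(i,i):i\in J_1\}$. The second choice is needed only for $\theta\le n$, since otherwise $w_{i,i}>1/2$ and $H$ has no diagonal cells.

We draw a random matching in $\cK$ by the simplest contention resolution rule; compare \cite{CVZ14}. Mark each $z\in\cK$ independently with probability $q_z/4$. The probability $k_z$ that no other cell in the row or column of $z$ is marked is at least $1/2$. If $z$ is marked and no such cell is marked, keep $z$ with probability $1/(2k_z)$. The set $F$ of kept cells satisfies
\begin{equation}\label{match}
P(z\in F)=q_z/8\quad(z\in\cK),\qquad P(S\subset F)\le\prod_{z\in S}q_z\quad(S\subset\cK).
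\end{equation}
Enlarge $F$ to a set $\hat F$ as follows.
\begin{enumerate}[label=(\roman*)]
\item If $\cK$ is diagonal, let $\hat F=F$.
\item If $\cK$ is off the diagonal and $\theta>n$, add $(j,i)$ for each $(i,j)\in F$.
\item If $\cK$ is off the diagonal and $\theta\le n$, extend each arc $i\to j$ of $F$ to a path $i\to j\to k$. The endpoints $k$ are drawn uniformly without replacement from $[n]\setminus(J_1\cup J_2)$.
\end{enumerate}
The extra arc in (iii) prevents the arc $j\to i$, which could otherwise become too likely. Finally, draw a permutation from $\mathcal E_\theta$ conditioned to contain $\hat F$. Let $\nu$ be its law and $f$ its density.

\emph{Step 2: the norm of $f$.} Put $x_z=q_z/w_z$. By \eqref{partial}, the $\mathcal E_\theta$-probability of containing a given $\hat F$ is at least $(\theta/N)^{|F|}$ in case (i). It is at least $(\theta/N^2)^{|F|}\ge(2N)^{-|F|}$ in case (ii), and at least $N^{-2|F|}$ in case (iii). In case (iii), each extension of $F$ is chosen with probability at most $(2/n)^{|F|}\le(4/N)^{|F|}$, and a permutation contains at most one extension. In all cases, therefore,
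\[
f(\pi)\le\sum_{S\subset\cK\cap\pi}\ \prod_{z\in S}4x_z\le\prod_{z\in\cK\cap\pi}5x_z.
\]

Let $S\subset\cK$ be compatible with $\hat F$. The arcs of $S\setminus F$ share no vertex with each other or with $\hat F$, and $|\hat F\cup S|\le2m\le N/2$. By \eqref{partial}, given $\hat F$, they are all present with probability at most $\prod_{z\in S\setminus F}2w_z$. Together with \eqref{match}, this gives
\[
\nu(S\subset\pi)\le\prod_{z\in S}(q_z+2w_z)\le\prod_{z\in S}2q_z.
\]
Put $y_z=(5x_z)^{r-1}-1$. Expanding the product, we obtain
\[
\E f^r=\E_\nu f^{r-1}\le\E_\nu\prod_{z\in\cK}(1+y_zX_z)\le\exp\Big(2\sum_{z\in\cK}w_zx_zy_z\Big).
\]
For $x\ge2$ we have $(5x)^{r-1}-1\le C(x^{r-1}-1)$ and $x-1\le Ch_1(x)$. Hence
\[
x_zy_z\le C(r-1)\big(h_r(x_z)+x_z-1\big)\le C(r-1)h_r(x_z),
\]
which gives the required bound on $\E f^r$.

\emph{Step 3: the marginals.} Call a cell \emph{planted} if it belongs to $F$ or, in case (ii), to $\hat F$. We claim that each cell $z$ is present without being planted with probability at most $Cw_z$. Given $\hat F$, a cell outside $\hat F$ is present with probability at most $2w_z$, unless we are in case (iii) and it is the arc $k\to i$ closing a path $i\to j\to k$. In case (iii), a given cell plays the role of $j\to k$ or of $k\to i$ with probability at most $1/(n-2m)\le3/N$, and only off-diagonal cells can do so. This proves the claim. In case (ii) the matrix of marginals is symmetric, because $\nu$ is invariant under inversion.

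Now average $f$ over all choices of $(J_1,J_2)$. By convexity the bound on $\E f^r$ is preserved. In case (iii), each off-diagonal $z\in H$ is then planted with probability $\kappa_1q_z$, where $\kappa_1=m^2/(8n(n-1))$. In case (ii) the probability is $2\kappa_1q_z$, which proves the lemma for $\theta>n$. In case (i), each diagonal $z\in H$ is planted with probability $\kappa_2q_z$, where $\kappa_2=m/(8n)$. For $\theta\le n$, mix the densities from (iii) and (i) in the ratio $\kappa_2:\kappa_1$. This gives the lemma with $\kappa=\kappa_1\kappa_2/(\kappa_1+\kappa_2)$.
\bbox

\noindent{\bf Proof of Theorem \ref{main}}:
(a) Let $Z=(Y-\E Y)_+$. We begin with the upper bound, and may assume $\|Z\|_p>0$. Put $g=(Z/\|Z\|_p)^{p-1}$ and $f=1+g-\E g$. Since $\|g\|_r=1$, the function $f$ is a density with $\|f\|_r\le2$. By \eqref{basic},
\[
\ip{\Delta(f)}{A}=\|Z\|_p,\qquad\Ent f\le p\log2.
\]
It suffices to show that $\Psi_r(\Delta(f))\le Cp$, for then $c\Delta(f)$ is feasible.

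Let $Q=\E[fX]$ and $x_z=q_z/w_z$. Lemma \ref{entropy} gives $\Psi_1(\Delta(f))\le Cp$. By \eqref{hprop}, the cells with $x_z\le e^p$ contribute at most $Cp$ to $\Psi_r$.

Let $\cK$ be the set of cells with $x_z>e^p$ in one class. There $h_1(x_z)\ge(p-1)e^p$, so $w(\cK)\le Ce^{-p}$. Put
\[
\Sigma=\sum_{z\in\cK}w_zx_z^r,\qquad T=\sum_{z\in\cK}x_z^{r-1}X_z.
\]
We sum over the possible values $S$ of $\cK\cap\pi$, using \eqref{product}, H\"older's inequality and the identity $(r-1)p=r$. As $|S|^{p-1}\le e^{p(|S|-1)}$, this gives
\[
\E T^p\le\sum_{\emptyset\ne S\subset\cK}|S|^{p-1}\Big(\sum_{z\in S}x_z^r\Big)\prod_{z\in S}3w_z\le3\Sigma\exp\big(3e^pw(\cK)\big)\le C\Sigma.
\]
Therefore $\Sigma=\E[fT]\le2(C\Sigma)^{1/p}$, and so $\Sigma\le C$. Since $h_r(x)\le(p-1)x^r$ for $x\ge1$, each of the four classes contributes at most $Cp$ more to $\Psi_r$. This proves the upper bound.

For the lower bound, let $Q-W$ be feasible and attain $m_p(A)$. By \eqref{cond}, we may take $Q$ symmetric if $\theta>n$. Let $f_1$, $\kappa$ and $H$ be given by Lemma \ref{plant}. Since $(r-1)(p-1)=1$, we have $\E f_1^r\le C$. By \eqref{basic} and Lemma \ref{entropy}, $\Psi_1(\Delta(f_1))\le Cp$. Consider the discrepancy
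\[
R=\kappa(Q-W)-\Delta(f_1)\in\cZ.
\]
It is symmetric if $\theta>n$. The large entries cancel, so $|R|\le C_2W$ for an absolute constant $C_2$.

We claim that $\chi(R)\le Cp$. The cells of $H$ contribute at most $C_2^2w(H)\le C\Psi_1(Q-W)$. Outside $H$, both $Q$ and $\E[f_1X]$ are at most $CW$. So, by \eqref{hprop}, those cells contribute at most $C\Psi_1(Q-W)+C\Psi_1(\Delta(f_1))$. The claim follows.

Apply Lemma \ref{bounded} to $R/C_2$. It gives a density $f_2$ with $\Delta(f_2)=\varepsilon R$, where $\varepsilon=\varepsilon_0/C_2$, and with $\E f_2^2\le e^{Cp}$. By \eqref{basic}, $\E f_2^r\le e^{Cp(r-1)}\le C$. The density $f=(\varepsilon f_1+f_2)/(1+\varepsilon)$ then satisfies
\[
\|f\|_r\le C,\qquad\Delta(f)=\frac{\varepsilon\kappa}{1+\varepsilon}\,(Q-W).
\]
By \eqref{basic} and H\"older's inequality,
\[
c\,m_p(A)\le\E[f\,(Y-\E Y)]\le\E[fZ]\le C\|Z\|_p.
\]

(b) Direct maximization shows that, for every real $y$,
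\[
\sup_{x\ge0}\big\{py(x-1)-h_r(x)\big\}=\varphi_p(y).
\]
The point $\Delta=0$ is strictly feasible, so Lagrange duality applies. Use the multiplier $t/p$ for the constraint $\Psi_r\le p-1$, and multipliers $\alpha_i,\beta_j$ for the row and column sums. This gives
\[
m_p(A)=\inf_{t>0}\ \frac tp\big(p-1+\Phi(t)\big),\qquad\Phi(t)=\inf_{\tilde A}\sum_zw_z\varphi_p(\tilde a_z/t).
\]
Letting $t$ decrease to $\ell_p=\ell_p(A)$ gives $m_p(A)\le2\ell_p$. For $t\ge\ell_p$, the expression being minimized is at least $\ell_p/2$. The function $t\Phi(t)$ is nonincreasing, because $\varphi_p$ is convex and $\varphi_p(0)=0$. So for $t<\ell_p$ we have $t\Phi(t)\ge p\ell_p$. Hence $m_p(A)\ge\ell_p/2$.

(c) Let $\tilde A$ attain $s^2=s^2(A)$. Applying Lemma \ref{mgf} to $\eta\tilde A$ and letting $\eta\to0$ gives $\Var(Y)\le Cs^2$.

By the normal equations, the matrix $\Delta$ with entries $\eta w_z\tilde a_z$ lies in $\cZ$, and it is symmetric if $A$ is. Under \eqref{cond}, Lemma \ref{bounded} applies to it for small $\eta>0$ and gives
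\[
\varepsilon_0\eta s^2=\E[(f-1)(Y-\E Y)]\le\big(e^{C\eta^2s^2}-1\big)^{1/2}\,\Var(Y)^{1/2}.
\]
Dividing by $\eta$ and letting $\eta\to0$ yields $\Var(Y)\ge cs^2$.
\bbox

\end{document}
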